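# Debiased Robust Satisficing Ensemble: Optimal Rates of Model Aggregation Under Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust satisficing ensemble combines $M$ pre-trained classifiers so as to minimize fragility, the rate at which its risk can exceed a target as the label distribution moves. We determine how well such an ensemble can be learned from $n$ calibration examples. For the Brier score, KL label shift and a well-posed target, the minimax excess fragility is the classical rate of convex aggregation plus a rare-class term, to which a class with $n_j$ examples contributes $(n_j/n)\,e^{O(n_j)}/(n_j!)^2$. For fixed $M$ and balanced classes, the rate $1/n$ therefore sets in at $(\tfrac12+o(1))\log n/\log\log n$ examples per class. Every rule based on the moment matrices of the Robust Satisficing Ensemble (RSE) needs order $\sqrt n$. Our optimal estimator minimizes a debiased objective that remains convex. We also determine the sample complexity at a prescribed fragility level $\kappa$ with $K$ classes, up to constant factors, on both sides of a phase transition at $\kappa\log K=2$. The result interpolates between empirical risk minimization (ERM) and Group DRO.

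## 1 Introduction

Ensemble weights are fitted on a calibration set and then deployed under label proportions that may be very different. Cetinkaya, Agirman and Tekin [1] address this with robust satisficing [2]. Their method, RSE, seeks weights whose risk under every label distribution $q$ is at most $\tau+\kappa D_{\rm KL}(q\|p)$, where $p$ is the reference distribution and the fragility $\kappa$ is as small as possible. RSE compresses each class into first and second moments of the predictions, and its guarantees concern the resulting optimization problem.

The certificate is useful only if it holds for the true class-conditional distributions. There is reason for doubt. The adversary exponentiates the class risks, so it mistakes a class whose risk is noisily estimated for a class that is hard. This error does not average out over classes.

We quantify the error, remove as much of it as possible, and show that the remainder is unavoidable. Our contributions are:

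- **The minimax rate of excess fragility.** We prove matching upper and lower bounds for arbitrary class counts, provided no class holds more than half the data (Theorem 3.2). The upper bound is attained by convex programs over a few cached moment matrices per class.
- **An exponential separation from RSE.** With many classes, excess fragility $\varepsilon$ is attainable with $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ examples per class. Any rule that sees only RSE's statistics needs $\Omega(\varepsilon^{-1/2})$ (Theorem 3.4).
- **The statistical price of robustness.** Robustness at level $\kappa$ multiplies the usual sample complexity of aggregation by $\min\{K,e^{2/\kappa}\}$. It also adds a term that does not depend on the model pool, which we determine outside a critical window (Theorem 4.1).

### 1.1 Related Works

| Work | Objective | Guarantee |
|---|---|---|
| RSE [1] | KL label-shift fragility | Stationarity of the iterates |
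| KL-RS [3] | KL robust satisficing | Probability that the certificate covers the true risk |
| [4, 5] | Wasserstein robust satisficing | Statistical error $n^{-1/2}$ or slower |
| [6] | Nested expectations | $O(\varepsilon^{-2})$ samples under smoothness and quadratic growth |
| **This paper** | KL label-shift fragility | Fast rates with matching lower bounds |

Without shift, the optimal rates of aggregation are due to Tsybakov [7], and Lecué [8] showed that ERM attains the convex rate. KL label-shift objectives appear in [9] and, as tilted risks, in [10]. Their limit as $\kappa\to0$ is Group DRO [11], for which Agarwal and Zhang [12] showed that squared loss alone does not give a fast rate. The bias of plug-in nested objectives is analyzed in [6], and debiased stochastic gradients for them are developed in [13, 14].

Several of our tools are classical. The Poisson product estimator of an exponential is described in [15]. The observation that drives our upper bounds is that a suitable centering makes it bounded and log-convex in the ensemble weights. We also use Hoeffding's representation of U-statistics [16], Maurey's sampling argument as in [7, 8], and two facts about Gibbs measures [17, 18]. Averaging solutions from different subsamples goes back to bagging and aggregated hold-out [19, 20]. Our rare-class lower bound uses moment matching [21], applied to binomial mixtures as in [22].

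## 2 Problem Formulation

There are $K\ge2$ classes and $M\ge2$ models. An example is described by its prediction matrix $P\in\mathbb R^{K\times M}$, whose columns lie in the simplex $\Delta_K$. An *instance* specifies the law of $P$ in each class. For weights $w\in\Delta_M$, the Brier loss and the risk in class $j$ are
$$\ell_j(w,P)=|e_j-Pw|^2\in[0,2],\qquad r_j(w)=\mathbb E_j\,\ell_j(w,P)=w^\top A_jw+b_j^\top w+1,$$
where $A_j=\mathbb E_jP^\top P$ and $b_j=-2\,\mathbb E_jP^\top e_j$. Put $R(w,q)=\sum_jq_jr_j(w)$.

We observe $n_j\ge1$ independent examples from class $j$, and $n=\sum_jn_j$. As in the experiments of [1], the reference distribution is the calibration marginal $p_j=n_j/n$. This covers an i.i.d. sample conditionally on its labels. Classes are *balanced* if all $n_j$ equal some $m$. A *rule* is a possibly randomized map from the data to $\Delta_M$.

By the Gibbs variational formula [1, Section 3.2],
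$$\Phi_\kappa(w):=\sup_{q\in\Delta_K}\{R(w,q)-\kappa D_{\rm KL}(q\|p)\}=\kappa\log\sum_jp_je^{r_j(w)/\kappa}.$$

**Definition 2.1 (Excess fragility).** The fragility of $w$ at aspiration level $\tau$ is $\kappa_\tau(w)=\inf\{\kappa>0:\Phi_\kappa(w)\le\tau\}$. With $\kappa^*=\inf_{w\in\Delta_M}\kappa_\tau(w)$, its excess fragility is
$$\operatorname{ex}(w)=\min\{1,\ \kappa_\tau(w)-\kappa^*\}.$$

The cap is needed because fragility can be infinite.

**Definition 2.2 (Well-posed instances).** Fix $\tau\in(0,2)$ and $0<\gamma\le\min\{\tau/11,\,2-\tau\}$. An instance is well-posed if $\min_wR(w,p)\le\tau-\gamma$ and $\kappa^*\ge\gamma$.

This says that the target is attainable without shift, with some margin, and is not attainable under every shift. We assume nothing about the conditioning of the $A_j$ or about $\min_jp_j$.

Throughout, $s=1/\kappa$. The letters $c,C$ denote positive constants that may change between occurrences. For $M\le e^n$, the classical convex aggregation rate [7] is
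$$\psi=\begin{cases}M/n,&M\le\sqrt n,\\ \sqrt{\log(eM/\sqrt n)/n},&M>\sqrt n.\end{cases}$$

## 3 The Debiased RSE Algorithm

### 3.1 A Convex Debiased Risk Surrogate

Minimizing $\Phi_\kappa$ is equivalent to minimizing $G_\kappa=e^{s(\Phi_\kappa-2)}$. Let $\pi_k=e^{-4s}(4s)^k/k!$. The Poisson generating function gives
$$G_\kappa(w)=\sum_jp_je^{s(r_j(w)-2)}=\sum_jp_j\sum_{k\ge0}\pi_k\Big(\frac{2+r_j(w)}4\Big)^k.\tag{1}$$

Each power can be estimated without bias from independent data. Take $L_j$ disjoint folds of $a_j$ examples from class $j$, and let $\hat r_{j,i}$ be the empirical risk on fold $i$. Define
$$U_{j,k}(w)=\binom{L_j}{k}^{-1}\sum_{J\subseteq[L_j],\,|J|=k}\ \prod_{i\in J}\frac{2+\hat r_{j,i}(w)}4,\qquad \hat G_\kappa=\sum_jp_j\sum_{k=0}^{L_j}\pi_kU_{j,k},$$
and put $\bar G_\kappa=\mathbb E\hat G_\kappa$. Products of convex functions need not be convex, but these are.

**Lemma 3.1 (Convexity and bias).** The function $z_j(w,P)=(2+\ell_j(w,P))/4\in[\frac12,1]$ is log-convex in $w\in\Delta_M$. Hence every $U_{j,k}$ is convex, and so is $\hat G_\kappa$. Moreover,
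$$G_\kappa-\bar G_\kappa=\sum_jp_j\sum_{k>L_j}\pi_k\Big(\frac{2+r_j}{4}\Big)^k.\tag{2}$$

*Proof.* Along a direction $v$ we have $\ell'=2\langle Pw-e_j,Pv\rangle$ and $\ell''=2|Pv|^2$. Since $\ell\le2$,
$$(\ell')^2\le2\ell\ell''\le(2+\ell)\ell'',$$
which is log-convexity of $2+\ell$. Each $U_{j,k}$ is an average of products $\prod_{i\le k}z_j(w,P_i)$ over distinct examples. These products are log-convex and have mean $((2+r_j)/4)^k$. Comparing with (1) gives (2). ∎

### 3.2 The Algorithm and Its Excess Fragility

> **Algorithm 1: Debiased RSE.** Input: the data, $\tau$ and $\gamma$.
>
> 1. Let $L$ be the least integer with $L!\ge n$. Set $L_j=\min\{L,n_j\}$ and $a_j=\lfloor n_j/L_j\rfloor$. Cache the moment matrices of each fold.
> 2. Define $\hat F(\kappa)=\min_{w\in\Delta_M}\hat G_\kappa(w)-e^{(\tau-2)/\kappa}$.
> 3. If $\hat F(\gamma)\le0$, set $\hat\kappa=\gamma$. Otherwise, if $\hat F(1/\gamma)\ge0$, set $\hat\kappa=1/\gamma$. Otherwise let $\hat\kappa$ be any zero of $\hat F$ in $[\gamma,1/\gamma]$.
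> 4. Return $\hat\kappa$ and $\hat w\in\arg\min_{\Delta_M}\hat G_{\hat\kappa}$.

Step 3 is a bisection over convex programs. The $U_{j,k}$ are normalized elementary symmetric polynomials, so $\hat G_\kappa$ and its gradient cost $O(K(LM^2+L^2))$ operations, with $L\sim\log n/\log\log n$.

**Theorem 3.2 (Optimal excess fragility).** Let $M\le e^n$, and define
$$\mathcal R(t)=\psi+\sum_{j=1}^Kp_j\,\frac{t^{\,n_j}}{(n_j!)^2}.$$
There are $c,C>0$, depending only on $\tau$ and $\gamma$, with the following properties.

**(a)** For every well-posed instance and $x\ge1$, with probability at least $1-e^{-x}$, Algorithm 1 satisfies
$$\operatorname{ex}(\hat w)+(\hat\kappa-\kappa^*)^2\le C\big(\mathcal R(C)+x/n\big).$$

**(b)** If $\max_jp_j\le1/2$, every rule has $\mathbb E\operatorname{ex}(\hat w)\ge c\,\mathcal R(c)$ on some well-posed instance.

**Proof sketch.** Convexity reduces the analysis of $\hat w$ to the gradient of $\hat G_\kappa$ at the population optimum. The $k=1$ term supplies curvature, so both the bias (2) and the error in $\hat\kappa$ enter squared. For the lower bound, classes with $m$ Bernoulli losses each reveal only $m$ moments of the distribution of class risks. The adversary's response depends on the exponential moment, which remains uncertain at scale $c^m/m!$. Full proofs are in Appendices B and D.

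Stirling's formula gives a sharp threshold.

**Corollary 3.3 (Examples per class).** Fix $M$, $\tau$, $\gamma$ and $\alpha>0$. Let the classes be balanced with $m\sim\alpha\log n/\log\log n$. The minimax expected excess fragility is $\Theta(1/n)$ if $\alpha>1/2$, and $n^{-2\alpha+o(1)}$ if $\alpha<1/2$.

### 3.3 Limits of Pooled Moment Matrices

RSE uses the data only through one empirical pair $(\hat A_j,\hat b_j)$ per class. No correction computed from these pairs can match Algorithm 1.

**Theorem 3.4 (Pooled moments lose information).** Let the classes be balanced and $M\le e^n$. Every rule that depends on the data only through $(\hat A_j,\hat b_j)_{j\le K}$ has
$$\mathbb E\operatorname{ex}(\hat w)\ge c/m^2$$
on some well-posed instance, where $c$ depends only on $\tau$ and $\gamma$.

**Proof sketch.** Pooled moments cannot distinguish variation within classes from variation between classes, and the adversary can exploit only the latter. The full proof is in Appendix D.

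For example, take $M$ fixed and $m\asymp\log n$. Algorithm 1 has excess fragility $O(1/n)$, while the worst case of RSE is $\Omega(1/\log^2n)$.

## 4 Sample Complexity from ERM to Group DRO

The constants in Section 3 depend on the degree of robustness. We now determine that dependence for a prescribed level $\kappa$ and balanced classes. We consider two comparator sets $\mathcal W$:

- the best single model: $\mathcal W=\{e_1,\dots,e_M\}$, with $d=\log M$ and $k_0=1$;
- the best ensemble: $\mathcal W=\Delta_M$, with $d=k_0=M$.

Let $N(\varepsilon)$ be the least $n=Km$ for which some rule satisfies
$$\mathbb E\,\Phi_\kappa(\hat w)\le\min_{w\in\mathcal W}\Phi_\kappa(w)+\varepsilon$$
on every instance. In words, the rule achieves fragility $\kappa$ at an aspiration level that exceeds the comparator's by at most $\varepsilon$ on average. Well-posedness is not assumed.

**Theorem 4.1 (Price of robustness).** The following hold with universal constants, except that in (b) they depend on $\eta\in(0,1]$.

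**(a)** If $\kappa\log K\ge2$ and $\varepsilon\le c/((1+1/\kappa)k_0)$, then
$$N(\varepsilon)\asymp e^{2/\kappa}\,\frac d\varepsilon+K\left(1+\frac1\kappa+\frac{\log(1/\varepsilon)}{\log\big(e+\kappa\log(1/\varepsilon)\big)}\right).$$

**(b)** If $\kappa\log K\le2-\eta$ and $\varepsilon\le c/k_0$, then
$$N(\varepsilon)\asymp K\,\frac d\varepsilon+K\min\Big\{\frac1{\kappa\varepsilon},\ \frac{\log K}{\varepsilon^2}\Big\}.$$

**(c)** If $1\le\kappa\log K\le2$ and $\varepsilon$ is as in (a), then $cKd/\varepsilon\le N(\varepsilon)\le CK(d+\log K)/\varepsilon$.

As $\kappa\to\infty$, part (a) gives the classical $d/\varepsilon$ plus a constant number of examples per class. As $\kappa\to0$, part (b) gives the Group DRO complexity $K(d/\varepsilon+\varepsilon^{-2}\log K)$. Across the transition, the additive cost per class changes from sublogarithmic in $1/\varepsilon$ to polynomial.

**Proof sketch.** Both upper bounds average two solutions computed on independent halves of the data. The convexity gap between the two solutions pays for their overfitting. In (a), $\hat G_\kappa$ concentrates like an average of order $n\kappa$ independent log-convex losses in $[0,1]$, while $G_\kappa\ge e^{-2/\kappa}$. In (b), the sampling errors of the two halves can be exchanged, so each solution meets only noise independent of it. Full proofs are in Appendices C and D.

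## 5 Conclusion, Limitations, and Future Work

At a fixed degree of robustness, minimizing fragility is statistically no harder than minimizing average risk once each class has a few examples. Attaining this requires keeping several folds of moment matrices per class.

Some gaps remain. In the window $\kappa\log K\uparrow2$, Theorem 4.1 is tight only up to a factor $1+(\log K)/d$. Theorem 3.2 does not identify the base $t$ in the rare-class term. Our lower bounds concern rules that output ensemble weights, and we report no experiments. The construction uses the exponential form of the KL adversary, so other divergences will need different estimators.

## A Concentration of the Debiased Surrogate

Write $\|v\|_j^2=v^\top A_jv$ and $\|v\|^2=\sum_jp_j\|v\|_j^2$. Since $|Pv|\le\|v\|_1$, both seminorms are at most $\|v\|_1$. Directional derivatives are written $\nabla f[v]$.

For $M>\sqrt n$, put $k_*=\max\{1,\lfloor1/(2\psi)\rfloor\}$. Then $k_*\le M/2$ and $M/k_*\asymp M\psi$, so $\log(M/k_*)\asymp\log(eM/\sqrt n)$. Consequently
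$$1/k_*\asymp k_*\log(M/k_*)/n\asymp\psi.\tag{3}$$
In both ranges of $M$ we have $\log M\le Cn\psi$.

### A.1 Fold statistics

Let $D$ be a function of $k\le L_j$ examples of class $j$. Write $U_{j,k}[D]$ for its average over ordered $k$-tuples taken from distinct folds. With $\Pi_{j,k}(w)=\prod_{i\le k}z_j(w,P_i)$, we have $U_{j,k}(w)=U_{j,k}[\Pi_{j,k}(w)]$.

Every choice of folds in this paper has $a_jL_j\ge n_j/4$. Hence
$$T_{j,k}:=a_j\lfloor L_j/k\rfloor\ge np_j/(8k).$$

**Lemma A.1.** If $|D|\le1$ and $|t|\le T_{j,k}$, then
$$\log\mathbb E\,e^{t(U_{j,k}[D]-\mathbb ED)}\le t^2\,\mathbb ED^2/T_{j,k}.$$

*Proof.* Randomly permute the folds and the examples inside each fold. Each consecutive group of $k$ folds yields $a_j$ disjoint tuples. Thus $U_{j,k}[D]$ is an average, over permutations, of means of $T_{j,k}$ independent copies of $D$. Apply Jensen's inequality and $e^y\le1+y+y^2$ for $|y|\le1$. ∎

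Now suppose $|D_j|\le1$ and $\sum_jp_j\mathbb ED_j^2\le\sigma^2$, and let
$$Y=\sum_{j:L_j\ge k}p_j\big(U_{j,k}[D_j]-\mathbb ED_j\big).$$
The classes are independent, so $\log\mathbb Ee^{tY}\le8kt^2\sigma^2/n$ for $|t|\le n/(8k)$. By Chernoff's bound, with probability at least $1-2e^{-x}$,
$$|Y|\le C\big(\sigma\sqrt{kx/n}+kx/n\big).\tag{4}$$

### A.2 Uniformity over the weights

**Lemma A.2.** Let $\|\cdot\|\le\|\cdot\|_1$ be a seminorm induced by a positive semidefinite matrix. Let $\mathcal L$ be a random seminorm and $Q$ a random bilinear form on $\mathbb R^M$. Suppose that for all fixed $v,v'$ of $\ell_1$-norm at most 2 and all $x\ge1$, with probability at least $1-e^{-x}$,
$$\mathcal L(v)+|Q(v,v')|\le B\big((\|v\|+\|v'\|)\sqrt{x/n}+x/n\big).$$
Fix $w_0\in\Delta_M$ and $\alpha\in(0,1]$, and put
$$T(\mathcal W)=\sup_{h\in\mathcal W-w_0}\{\mathcal L(h)+|Q(h,h)|-\alpha\|h\|^2\}.$$
Then each of the following holds with probability at least $1-e^{-x}$, where $C=C(B,\alpha)$:

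1. $T(\mathcal W)\le C(d+x)/n$, for either comparator set of Section 4.
2. $T(\Delta_M)\le C(\psi+x/n)$, provided $M\le e^n$.

*Proof.* For the vertices, use a union bound and the AM–GM inequality.

For the simplex, let $\mathcal H=\{v:\|v\|_1\le2,\ \|v\|\le\rho\}$. This symmetric convex body has a $1/4$-net, in its own norm, of size at most $9^M$. The suprema of $\mathcal L$ on $\mathcal H$ and of $|Q|$ on $\mathcal H^2$ are at most twice their maxima on the net. Put $x'=x+5M$. By a union bound over pairs, the sum of the two suprema is at most
$$4B\big(2\rho\sqrt{x'/n}+x'/n\big)\le\alpha\rho^2,$$
provided $\rho^2=Cx'/n$ with $C$ large. By homogeneity, $\mathcal L(h)+|Q(h,h)|\le\alpha\max\{\rho^2,\|h\|^2\}$ whenever $\|h\|_1\le2$. This proves claim 1, and claim 2 for $M\le\sqrt n$.

For $M>\sqrt n$, there are at most $(2eM/k_*)^{k_*}$ averages of $k_*$ vertices. By (3) and a union bound, all pairs $y,y'$ of them satisfy
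$$\mathcal L(y-w_0)+|Q(y-w_0,y'-w_0)|\le\tfrac\alpha2\big(\|y-w_0\|^2+\|y'-w_0\|^2\big)+C(\psi+x/n).$$
Given $w$, let $y,y'$ be independent averages of $k_*$ vertices sampled from $w$. Then $\mathbb Ey=w$ and $\mathbb E\|y-w_0\|^2\le\|w-w_0\|^2+1/k_*$. Take expectations over $y,y'$, and apply Jensen's inequality and (3). ∎

## B Proof of Theorem 3.2(a)

Constants here depend on $\gamma$. Let $I=[\gamma,1/\gamma]$.

**Step 1: the population problem.** We have $|\nabla r_j[v]|\le2\sqrt2\|v\|_j$ and $\nabla^2r_j=2A_j$. Also $e^{-2/\gamma}\le G_\kappa\le1$ on $I\times\Delta_M$. Hence $G$ and $\Phi=2+\kappa\log G$, as functions of $(\kappa,w)$, have second derivatives in the directions $(t,v)$ and $(t',v')$ bounded by
$$C(|t|+\|v\|)(|t'|+\|v'\|).\tag{5}$$

As a supremum of convex functions, $\Phi$ is jointly convex in $(\kappa,w)$. So $V(\kappa)=\min_w\Phi_\kappa(w)$ is convex. Hoeffding's lemma gives $V(\kappa)\le\tau-\gamma+1/(2\kappa)$. Thus $\kappa^*\le1/(2\gamma)$ and $V(1/\gamma)\le\tau-\gamma/2$. By continuity $V(\kappa^*)=\tau$, and monotonicity of secant slopes gives
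$$\frac{V(\kappa)-\tau}{\kappa-\kappa^*}\le-\frac{\gamma^2}2\qquad(0<\kappa\le1/\gamma,\ \kappa\ne\kappa^*).\tag{6}$$
Let $w^*$ minimize $\Phi_{\kappa^*}$. Since $\Phi_\kappa(w^*)\ge V(\kappa)$, letting $\kappa\uparrow\kappa^*$ in (6) gives
$$\partial_\kappa\Phi_{\kappa^*}(w^*)\le-\gamma^2/2.\tag{7}$$

**Step 2: bias.** Put $\beta_j=(4/\gamma)^{L_j+1}/L_j!$ and $\beta^2=\sum_jp_j\beta_j^2$. For $\kappa\in I$,
$$\sum_{k>L_j}k\pi_k=4s\Pr\{\mathrm{Poi}(4s)\ge L_j\}\le\beta_j.$$
By (2) and Cauchy–Schwarz,
$$|G_\kappa-\bar G_\kappa|\le\beta,\qquad|\nabla(G_\kappa-\bar G_\kappa)[v]|\le\beta\|v\|.\tag{8}$$
Classes with $L_j=L$ have $\beta_j^2\le C/L!\le C/n$, and the others have $L_j=n_j$. Therefore $\beta^2\le C\mathcal R(C)$.

**Step 3: the root.** Write $\hat G_\kappa-\bar G_\kappa=\sum_{k\ge1}\pi_kY_k$, where
$$Y_k(w)=\sum_{j:L_j\ge k}p_j\big(U_{j,k}(w)-\mathbb EU_{j,k}(w)\big).$$
The $Y_k$ do not depend on $\kappa$, and $\pi_k\le\bar\pi_k:=(4/\gamma)^k/k!$ on $I$.

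We have $z_j(w,P)=\sum_{a,b}w_aw_bz_j^{ab}(P)$, where $z_j^{ab}=(2+\langle e_j-Pe_a,e_j-Pe_b\rangle)/4\in[0,1]$. So $Y_k(w)$ is a convex combination of $M^{2k}$ fixed sums of the kind covered by (4). Apply (4) with $x+k+2+2k\log M$ in place of $x$, and use $|Y_k|\le1$. With probability at least $1-e^{-x}$,
$$\sup_w|Y_k(w)|\le Ck^2\sqrt{(x+\log M)/n}\quad\text{for all }k.$$

Let $F(\kappa)=e^{(V(\kappa)-2)/\kappa}-e^{(\tau-2)/\kappa}$. Summing over $k$ and using (8) gives
$$\sup_I|\hat F-F|\le\beta+C\sqrt{(x+\log M)/n}.$$
Since $F(\gamma)\ge0\ge F(1/\gamma)$, each of the three cases of Algorithm 1 gives $|F(\hat\kappa)|\le\sup_I|\hat F-F|$. By (6), $|F(\hat\kappa)|\ge c|\hat\kappa-\kappa^*|$. Hence
$$(\hat\kappa-\kappa^*)^2\le C(\beta^2+\psi+x/n).\tag{9}$$

**Step 4: the weights.** Define
$$\mathcal L(v)=\sum_k\bar\pi_k|\nabla Y_k(w^*)[v]|,\qquad Q(v,v')=\sum_jp_j\,v^\top(\tilde A_j-A_j)v',$$
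where $\tilde A_j$ averages $P^\top P$ over the examples in the folds of class $j$.

For $\|v\|_1\le2$, the kernel $\nabla\Pi_{j,k}(w^*)[v]$ is bounded by $\sum_{i\le k}|P_iv|\le2k$, and its second moment is at most $k^2\|v\|_j^2$. Apply (4) with $x+k+2$ in place of $x$. Simultaneously for all $k$,
$$|\nabla Y_k(w^*)[v]|\le Ck^3\big(\|v\|\sqrt{x/n}+x/n\big).$$
The form $Q$ is covered by (4) with $k=1$ and kernel $\langle Pv,Pv'\rangle/4$. So Lemma A.2 applies with $w_0=w^*$.

Let $h=\hat w-w^*$ and $c_1=\min_I\pi_1/4$. Every term of $\hat G_{\hat\kappa}$ is convex, and the $k=1$ term is quadratic. Optimality of $\hat w$ therefore gives
$$0\ge\nabla\hat G_{\hat\kappa}(w^*)[h]+c_1\big(\|h\|^2+Q(h,h)\big).$$
By (5) and (8),
$$\nabla\hat G_{\hat\kappa}(w^*)[h]\ge\nabla G_{\kappa^*}(w^*)[h]-C\big(|\hat\kappa-\kappa^*|+\beta\big)\|h\|-\mathcal L(h).$$
Also $\nabla G_{\kappa^*}(w^*)[h]\ge0$, by optimality of $w^*$. Combine these with (9), Lemma A.2 for $\alpha=c_1/2$, and AM–GM. With probability at least $1-2e^{-x}$,
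$$\mathcal E:=\nabla G_{\kappa^*}(w^*)[h]+\|h\|^2\le C(\beta^2+\psi+x/n).$$

**Step 5: fragility.** By (5), (7) and Taylor's theorem, there is $C_1\ge1$ such that, for $0\le t\le1/(2\gamma)$,
$$\Phi_{\kappa^*+t}(\hat w)\le\tau-\gamma^2t/2+C_1(\mathcal E+t^2).$$
Take $t=4C_1\mathcal E/\gamma^2$. If $t\le\gamma^2/(4C_1)$, the right side is at most $\tau$, so $\operatorname{ex}(\hat w)\le t$. Otherwise $\mathcal E\ge c$, and $\operatorname{ex}(\hat w)\le1\le C\mathcal E$. Replacing $x$ by $x+1$ completes the proof. ∎

## C Upper Bounds in Theorem 4.1

Constants here are universal. We drop the subscript $\kappa$ and write $\Phi^*=\min_{\mathcal W}\Phi$.

### C.1 Many classes

Let $m\ge2L$, with $L$ chosen below. Take $2L$ disjoint folds of size $\lfloor m/(2L)\rfloor$ from each class. Use them to build independent copies $\hat G_1,\hat G_2$ of the surrogate, with $L$ folds each. Set $\theta=n\kappa/1024$.

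Let $\rho_i$ have density proportional to $e^{-\theta\hat G_i}$ with respect to the uniform measure on $\mathcal W$. Draw $w_i\sim\rho_i$ independently, and output $\hat w=(w_1+w_2)/2$. Put $\xi_i=\hat G_i-\bar G$ and
$$J(w,w')=\tfrac12\bar G(w)+\tfrac12\bar G(w')-\bar G\big(\tfrac{w+w'}2\big).$$

**Lemma C.1.** For fixed $w,w'$, we have $\mathbb E\exp\{2\theta(\xi_1(w')-\xi_1(w))-\theta J(w,w')\}\le1$.

*Proof.* Let $\Pi=\Pi_{j,k}$ and $D_{j,k}=\Pi(w')-\Pi(w)$. Since $\Pi$ is log-convex with values in $[0,1]$,
$$\tfrac12\Pi(w)+\tfrac12\Pi(w')-\Pi\big(\tfrac{w+w'}2\big)\ge\tfrac12\Big(\sqrt{\Pi(w)}-\sqrt{\Pi(w')}\Big)^2\ge D_{j,k}^2/8.$$
Hence $\sum_j\sum_{k\le L}p_j\pi_k\mathbb ED_{j,k}^2\le8J(w,w')$.

Put $\omega_k=k\pi_k/(4s)$ and $t_k=8\theta s/(Kk)$. Then $\sum_k\omega_k\le1$, $\omega_kt_k=2\theta p_j\pi_k$, and $t_k/T_{j,k}\le64\theta s/n=1/16$. Use independence across classes, Hölder's inequality with weights $\omega_k$ inside each class, and Lemma A.1. This gives
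$$\log\mathbb Ee^{2\theta(\xi_1(w')-\xi_1(w))}\le\sum_{j,k}\omega_k\frac{t_k^2\,\mathbb ED_{j,k}^2}{T_{j,k}}\le\frac\theta8\sum_{j,k}p_j\pi_k\mathbb ED_{j,k}^2\le\theta J(w,w').\qquad∎$$

Let $g=-\mathbb E\xi_1(w_1)$. The normalizing constants of $\rho_1$ and $\rho_2$ have the same law, so, as in [17],
$$\mathbb E\,D_{\rm KL}(\rho_1\|\rho_2)=\theta\,\mathbb E[\hat G_2(w_1)-\hat G_1(w_1)]=\theta g.$$
Apply the inequality $\int f\,d\rho_1\le D_{\rm KL}(\rho_1\|\rho_2)+\log\int e^fd\rho_2$ to
$$f(w)=2\theta\big(\xi_1(w_2)-\xi_1(w)\big)-\theta J(w,w_2).$$
The pair $(\rho_2,w_2)$ is independent of $\xi_1$. So $\mathbb E\xi_1(w_2)=0$, and by Lemma C.1 and Jensen's inequality the logarithmic term has nonpositive mean. We obtain $2\theta g-\theta\,\mathbb EJ(w_1,w_2)\le\theta g$. Consequently
$$\mathbb E\bar G(\hat w)=\mathbb E\hat G_1(w_1)+g-\mathbb EJ(w_1,w_2)\le\mathbb E\hat G_1(w_1).$$

Next, $\int\hat G_1d\rho_1\le\min_{\mathcal W}\hat G_1+d/\theta$. For the vertices, this holds because $\rho_1$ has entropy at most $\log M$. For the simplex we argue as in [18]. Contracting the simplex toward a minimizer and using convexity shows that $\theta^{M-1}\int e^{-\theta(\hat G_1-\min\hat G_1)}$ is nondecreasing in $\theta$. Differentiating in $\theta$ gives the claim.

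By (2), $0\le G-\bar G\le(4s)^{L+1}/(L+1)!$. Using $\log y\le y-1$ and $G\ge e^{-2s}$, we conclude that
$$\mathbb E\Phi(\hat w)-\Phi^*\le e^{2s}\Big(\frac{1024\,d}n+\frac{4(4s)^L}{L!}\Big).\tag{10}$$

Put $y=\log(1/\varepsilon)$ and
$$\Lambda=1+s+\frac{y}{\log(e+y/s)},\tag{11}$$
and take $L=\lceil C\Lambda\rceil$. For large $C$ we have $L/s\ge4e\sqrt{e+y/s}$, and therefore
$$(4s)^L/L!\le(e+y/s)^{-L/2}\le e^{-C(1+s+y)/2}.$$
The second term of (10) is then at most $\varepsilon/2$. This proves the upper bound in (a).

### C.2 Strong robustness

Let $\hat r^1,\hat r^2$ be the empirical risk vectors on two disjoint samples with $m'=\lfloor m/2\rfloor$ examples per class. Put $\zeta^i=\hat r^i-r$ and $\phi(y)=\kappa\log\sum_jp_je^{y_j/\kappa}$. Let $w_i$ minimize $\phi(\hat r^i(w))$ over $\mathcal W$, and output $\hat w=(w_1+w_2)/2$. Define
$$T_1=\max_j\sup_{w\in\mathcal W}\big\{\zeta_j^1(w_2)-\zeta_j^1(w)-\tfrac14\|w-w_2\|_j^2\big\},$$
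and define $T_2$ symmetrically.

Condition on $w_2$. In each class, apply Lemma A.2 with sample size $m'$, seminorm $\|\cdot\|_j$, $\mathcal L(v)=|\nabla\zeta_j^1(w_2)[v]|$ and $Q=\frac12\nabla^2\zeta_j^1$. Its hypothesis follows from Bernstein's inequality. A union bound over classes gives $\mathbb ET_i\le C(d+\log K)/m$.

Since $r_j(\hat w)=\frac12r_j(w_1)+\frac12r_j(w_2)-\frac14\|w_1-w_2\|_j^2$, the definitions of $T_1$ and $T_2$ give
$$r_j(\hat w)\le\tfrac12\big[\hat r_j^1(w_1)-\zeta_j^2(w_1)\big]+\tfrac12\big[\hat r_j^2(w_2)-\zeta_j^1(w_2)\big]+\tfrac12(T_1+T_2).\tag{12}$$
In each bracket, the noise $\zeta$ comes from the sample that was not used to choose the weights.

For fixed $y\in\mathbb R^K$ and $w$, Hoeffding's lemma gives
$$\mathbb E\phi(y\pm\zeta^i(w))\le\phi(y)+\Gamma,\qquad\Gamma=\min\Big\{\frac s{2m'},\ \sqrt{\frac{2\log K}{m'}}\Big\}.$$
The first bound uses Jensen's inequality, and the second uses $\phi(y+\zeta)\le\phi(y)+\max_j\zeta_j$.

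Apply this to each bracket in (12), conditionally on the sample that chose its weights. Apply it once more at a population minimizer, which gives $\mathbb E\phi(\hat r^i(w_i))\le\Phi^*+\Gamma$. Since $\phi$ is monotone and convex and commutes with adding constants,
$$\mathbb E\Phi(\hat w)-\Phi^*\le2\Gamma+C(d+\log K)/m.$$
When $\log K\le2s$, we have $(\log K)/\varepsilon\le2\min\{s/\varepsilon,\ \varepsilon^{-2}\log K\}$, which gives the upper bound in (b). When $s\le\log K$, the same display gives the upper bound in (c). ∎

## D Lower Bounds

We place a hard problem on a set $S$ of active classes. On every other class, all models have the same fixed loss. Define
$$\Phi_s^S(w)=\frac1s\log\sum_{j\in S}\frac{p_j}{p(S)}e^{sr_j(w)},\qquad\operatorname{gap}_s(w)=\Phi^S_s(w)-\min_{\Delta_M}\Phi^S_s.$$

Unless stated otherwise, model $i$ puts mass $u_i\in[0,1]$ on one fixed wrong label and the rest on the true label. The loss is then $2(w^\top u)^2$, and the law of $u$ can be chosen freely in each class. Surplus models are duplicates.

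### D.1 Three constructions

**Lemma D.1 (Many models).** Let $1\le k\le M/2$ and $l=\lfloor\log_2(M/k)\rfloor$. Suppose $S$ holds at most $n'$ examples, each erased independently with probability $1-\delta$. There is a family of instances, on which $\operatorname{gap}_s$ does not depend on $s$, such that every rule has
$$\mathbb E\operatorname{gap}_s(\hat w)\ge c\min\{kl/(\delta n'),\ 1/k\}$$
on some member. If $k=1$, a single model attains the minimum of $\Phi^S_s$.

*Proof.* Let $\theta^2=\min\{l/(16\delta n'),\,1/(4k^2)\}$ and $\sigma\in\{\pm1\}^{k\times l}$. In every active class, draw $i\in[l]$ uniformly, and then draw $y\in\{\pm1\}^k$ with probability $2^{-k}(1-\theta\sum_b\sigma_{bi}y_b)$. The model indexed by $(b,\chi)\in[k]\times\{\pm1\}^l$ has $u=(1+k\theta\chi_iy_b)/2$.

With $v_{bi}=k\theta\sum_\chi w_{b,\chi}\chi_i$, every active risk equals
$$\tfrac12(1-k\theta^2)+|v-\theta\sigma|^2/(2l).$$
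An average of $k$ models attains $v=\theta\sigma$. Flipping one entry of $\sigma$ changes the law of the data by KL divergence at most $8\theta^2\delta n'/l\le1/2$. By Pinsker's inequality, for uniform $\sigma$, each entry has $\hat v_{bi}\sigma_{bi}\le0$ with probability at least $1/4$. The mean gap is therefore at least $k\theta^2/8$. ∎

The remaining constructions use two models, with signs $v_1=1$ and $v_2=-1$. Put $v=w_1-w_2$. Split $S$ into sets $S_+$ and $S_-$ of $H$ classes each, with $m$ examples per class. The risks will be
$$r_j=\vartheta_j+\tfrac14(1\pm hv)^2\qquad(j\in S_\pm).\tag{13}$$
For $\vartheta_j\in[0,1]$, the *Bernoulli realization* of (13) takes

- $u_i=(1\pm hv_i)/2$ with probability $1/2$;
- $u\equiv1$ with probability $\vartheta_j/2$;
- $u\equiv0$ otherwise.

Put $Z_\pm(s)=H^{-1}\sum_{j\in S_\pm}e^{s\vartheta_j}$.

**Lemma D.2 (Two groups).** Let $I'\subseteq(0,\bar s]$, $g>0$ and $h=\min\{g/(2\bar s),\frac12\tanh(g/4)\}$. Consider two priors on instances of the form (13), indexed by $\sigma=\pm1$. Suppose that

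1. almost surely, $\sigma\log(Z_+/Z_-)\ge g$ on $I'$;
2. the two laws of the rule's observations are within total variation $1/2$.

Then, on some instance where a single model is optimal,
$$\mathbb E\inf_{s\in I'}\operatorname{gap}_s(\hat w)\ge c\min\{g,1\}\min\{g/\bar s,\,g,\,1\}.$$
The conclusion also holds if the two laws coincide and the event in 1 has probability at least $3/4$ under each prior.

*Proof.* Differentiation gives
$$\frac{d\Phi^S_s}{dv}=\frac{h^2v}2+\frac h2\tanh\Big(\frac12\log\frac{Z_+}{Z_-}+\frac{shv}2\Big).$$
So $\sigma\,d\Phi_s^S/dv\ge\frac h4\tanh(g/4)$ on $[-1,1]$. The minimizer is $v=-\sigma$, and every $v$ with $\sigma v\ge0$ has gap at least $\frac h4\tanh(g/4)$. Under one of the priors, $\sigma\hat v\ge0$ has probability at least $1/4$.

For the last claim, condition each prior on the event in 1. This moves each law by at most $1/4$ in total variation. ∎

**Lemma D.3 (Moment matching).** For each $m\ge1$ there is a function $\varrho\le1$ such that
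$$\varrho(s)\ge e^{-s}\frac{(s/22)^{m+1}}{(m+1)!}\ \text{ for all }s>0,\qquad\varrho(s)\ge\tfrac12\ \text{ if }m\le s/10,$$
and the following holds. If $\varrho\ge g$ on $I'\subseteq(0,\bar s]$ and $H\ge256e^{2\bar s}/g^2$, then every rule has
$$\mathbb E\inf_{s\in I'}\operatorname{gap}_s(\hat w)\ge cg^2/(1+\bar s)$$
on some instance where a single model is optimal.

*Proof.* Let $t_i=i/(2m)$ for $0\le i\le m$. Let $\lambda_i=\prod_{i'\ne i}(1-t_{i'})/(t_i-t_{i'})$ be the Lagrange weights for extrapolation to 1. Then
$$\sum_i|\lambda_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}\le(4e)^m.$$
The signed measure $\nu=\delta_1-\sum_i\lambda_i\delta_{t_i}$ annihilates polynomials of degree at most $m$. So its normalized positive and negative parts $\nu_\pm$ have the same first $m$ moments.

Put $y_\pm(s)=\int e^{st}d\nu_\pm$ and
$$\varrho(s)=\frac{y_+-y_-}{y_++y_-}=\frac{\int e^{st}d\nu}{\int e^{st}d|\nu|}.$$
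The interpolation error formula bounds the last numerator below by $(s/2)^{m+1}/(m+1)!$. The denominator is at most $(4e)^{m+1}e^s$. This gives the first estimate. If $m\le s/10$, then $\sum_i|\lambda_i|e^{st_i}\le(4e)^me^{s/2}\le e^s/3$, which gives the second.

Under prior $\sigma$, draw the $\vartheta_j$ independently, from $\nu_\sigma$ on $S_+$ and from $\nu_{-\sigma}$ on $S_-$. Use the Bernoulli realization. The likelihood of the sample from class $j$ is a polynomial of degree at most $m$ in $\vartheta_j$. Hence the two laws of the data coincide.

For either group, let $\mathsf F$ and $\hat{\mathsf F}$ be the true and empirical distribution functions of its $\vartheta_j$. Integration by parts gives
$$\mathbb E\sup_{s\le\bar s}|Z_\pm(s)-\mathbb EZ_\pm(s)|\le\int_0^1\bar se^{\bar st}\,\mathbb E|\hat{\mathsf F}-\mathsf F|(t)\,dt\le\frac{e^{\bar s}}{2\sqrt H}.$$
By Markov's inequality, both suprema are at most $g/4$ with probability at least $3/4$. Since $y_\pm\ge1$ and $\log(y_+/y_-)\ge2\varrho$, on this event $\sigma\log(Z_+/Z_-)\ge g$ on $I'$. Apply Lemma D.2. ∎

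### D.2 Proof of Theorem 3.2(b)

We first embed the constructions in well-posed instances. Sort the classes by decreasing size, and call those of odd rank *anchors*. Since $\max_jp_j\le1/2$, their total mass lies in $[\frac12,\frac34]$. On the anchors, give every model the constant loss $\tau'=\min\{2,9\tau/8\}$.

Choose $S$ among the other classes. In class $j\in S$, replace each predicted vector $f$ by $e_j+\sqrt{\tau/8}\,(f-e_j)$. This multiplies all losses by $\tau/8$. The remaining classes have loss zero.

Then $R(w,p)\le29\tau/32\le\tau-\gamma$ for all $w$. Also $\Phi_\kappa\ge\tau'-\kappa\log2$, so $\kappa^*\ge\tau'-\tau\ge\gamma$. The instance is therefore well-posed, and $\kappa^*\in[\gamma,1/\gamma]$.

For $\kappa\ge\gamma$ we have $|\partial_\kappa\Phi_\kappa|=D_{\rm KL}(q^\star\|p)\le2/\gamma$, where $q^\star$ is the maximizing label distribution. Hence
$$\operatorname{ex}(w)\ge\tfrac\gamma2\big(\Phi_{\kappa^*}(w)-\min_{\Delta_M}\Phi_{\kappa^*}\big).$$
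Moreover, $\Phi_\kappa$ is an increasing function of $\Phi^S_{s\tau/8}$, computed from the unscaled risks, with slope at least $\frac\tau8p(S)e^{-2/\gamma}$. Therefore
$$\operatorname{ex}(w)\ge c\,p(S)\inf_{s\in I'}\operatorname{gap}_s(w),\qquad I'=[\tau\gamma/8,\ \tau/(8\gamma)].\tag{14}$$

*The aggregation term.* Let $S$ consist of all non-anchors, so that $p(S)\ge1/4$. Apply Lemma D.1 with $\delta=1$ and $n'=n$. Take $k=\lfloor M/2\rfloor$ if $M\le\sqrt n$, and $k=k_*$ otherwise. By (3) and (14), the minimax excess fragility is at least $c\psi$.

*The rare-class term.* Let $K_m$ classes have size $m$, and put $\mu_m=mK_m/n$. At least $\lfloor K_m/2\rfloor$ of them are non-anchors. Choose $c_0=c_0(\tau,\gamma)$ so that $g_m=c_0^m/m!$ satisfies $g_m\le\varrho$ on $I'$ for every $m$.

If $K_m\ge C/g_m^2$, then Lemma D.3 with $H=\lfloor K_m/4\rfloor$, together with (14), gives the lower bound $c\mu_mg_m^2$. Otherwise $\mu_mg_m^2/m\le C/n\le C\psi$. In both cases the minimax excess fragility is at least $c\mu_mg_m^2/m$. Averaging over $m$ with weights $2^{-m}$ gives the lower bound
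$$c\sum_m\mu_m\frac{(c_0^2/4)^m}{(m!)^2}.$$
Together with the aggregation term, this proves the theorem. ∎

### D.3 Proof of Theorem 3.4

If $K\le Cm$, then $1/m^2\le C/n$, and Theorem 3.2(b) applies. Otherwise take $H=\lfloor K/4\rfloor$, and realize (13) as follows.

In class $j\in S_\pm$, fix two wrong labels with basis vectors $e'$ and $e''$. For a variable $\xi\in[-1,1]$, let model $i$ predict
$$f_i=(1-u_i)e_j+\frac{u_i}2(e'+e'')+\sqrt{\frac{1+\xi}{200}}\,(e'-e''),\qquad u_i=\frac{1\pm hv_i}{\sqrt6}.$$
This is a probability vector because $h\le1/2$. The ensemble loss is $\frac14(1\pm hv)^2+(1+\xi)/100$. Also
$$\langle f_i,f_{i'}\rangle=(1-u_i)(1-u_{i'})+u_iu_{i'}/2+(1+\xi)/100.$$
So $\hat b_j$ is deterministic, and $\hat A_j$ depends on the data only through the sample mean of $\xi$. This remains true after the scaling in D.2.

Consider two kinds of class:

- In a *noisy* class, $\xi$ is an independent uniform sign for each example. Then $\vartheta_j=1/100$.
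- In a *quiet* class, $\xi$ equals a constant $\xi_j$, drawn once as a mean of $m$ uniform signs. Then $\vartheta_j=(1+\xi_j)/100$.

The pooled moments have the same law in both. Under prior $\sigma$, make $S_\sigma$ quiet and $S_{-\sigma}$ noisy. With $t=s/100$, and bars denoting averages over the quiet classes,
$$Z_\sigma/Z_{-\sigma}=\overline{e^{t\xi}}\ge1+t\,\overline\xi+\tfrac12t^2e^{-t}\,\overline{\xi^2}.$$
We have $\mathbb E\xi_j^2=1/m$ and $\mathbb E\xi_j^4\le3/m^2$. By Chebyshev's inequality, with probability at least $3/4$, both $\overline{\xi^2}\ge1/(2m)$ and $|\overline\xi|\le3/\sqrt{Hm}$. Since $H/m$ exceeds a large constant, this gives $\sigma\log(Z_+/Z_-)\ge c/m$ on $I'$. Lemma D.2 with $g=c/m$ and (14) complete the proof. ∎

### D.4 Lower bounds in Theorem 4.1

Give the inactive classes loss zero. Independently with probability $1-\delta$, replace each active example by one with $u\equiv1$. In terms of the risks before this replacement,
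$$\Phi_\kappa=\kappa\log\Big(1-p(S)+p(S)\,e^{2s(1-\delta)}e^{s\delta\,\Phi^S_{s\delta}}\Big).$$
If $p(S)e^{2s(1-\delta)}\ge e^{-2}$, the slope in $\Phi^S_{s\delta}\ge0$ is at least $\delta/(1+e^2)$. Hence
$$\Phi_\kappa(w)-\min_{\Delta_M}\Phi_\kappa\ge\tfrac\delta9\operatorname{gap}_{s\delta}(w).\tag{15}$$
Suppose now that some rule achieves accuracy $\varepsilon$ with $m$ examples per class.

**The model term.** Take $|S|=\lceil Ke^{-2s}\rceil$. Let $\delta=1/(1+s)$ in (a) and (c), and $\delta=\eta/2$ in (b). The condition for (15) holds in each case. Apply Lemma D.1 with $k=1$ for the best single model and $k=\lfloor M/2\rfloor$ for the best ensemble. This gives
$$\varepsilon\ge c\min\{d/(m|S|),\ \delta/k_0\}.$$
The assumed range of $\varepsilon$ excludes the second alternative. So $Km\ge c\min\{K,e^{2s}\}\,d/\varepsilon$.

**The class term in (a).** With $y$ and $\Lambda$ as in (11), we must show that $m\ge c\Lambda$. We may assume $K\ge e^{2s}/(\varepsilon\Lambda)$, since otherwise the model term already gives this. Take $\delta=1$ and $H=\lfloor K/2\rfloor\ge e^{2s}/(3\varepsilon\Lambda)$. The constant in the range of $\varepsilon$ makes $\varepsilon\Lambda\le\varepsilon(1+s+y)$ as small as we wish.

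If $m\le s/10$, Lemma D.3 with $g=1/2$ gives excess at least $c/(1+s)>\varepsilon$. Hence $m\ge\max\{1,s/10\}$. This suffices when $y\le20s$.

Suppose $y>20s$ and $m\le y/(44\log(e+y/s))$. Using $(m+1)!\le(2m)^{m+1}$,
$$\log\frac1{\varrho(s)}\le s+(m+1)\log\frac{44m}s\le\frac y{20}+2m\log\Big(e+\frac ys\Big)\le\frac y{10}.$$
Lemma D.3 then applies with $g=\varepsilon^{1/10}$, because $\Lambda\le1+2y$ and $\varepsilon$ is small. It gives excess at least $c\,\varepsilon^{1/5}/(1+y)>\varepsilon$, a contradiction. So $m\ge c\Lambda$.

**The class term in (b).** Take $\delta=\eta/2$, so that (15) holds for every nonempty $S$. Put $s'=s\delta$. Since $e^{2s}\ge K\ge2$, we have $s'\ge c\eta$.

Use the Bernoulli realization with all $\vartheta_j=1/2$, except that one uniformly chosen class of $S_\sigma$ has $\vartheta_j=1/2+t$. Relative to the instance with no exceptional class, the data have $\chi^2$-divergence $((1+2t^2)^m-1)/H$. So the two laws are within total variation $1/2$ whenever
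$$2mt^2\le\log(1+H/4).\tag{16}$$
Moreover, $\sigma\log(Z_+/Z_-)=\log\big(1+(e^{s't}-1)/H\big)$.

Put $x=\min\{\log K,\ m,\ s'^2/m\}$, and let $x_0$ be a large universal constant.

- If $x\le x_0$, take $H=1$, $t=1/(3\sqrt m)$ and $g=s't$. Then (16) holds, and Lemma D.2 gives mean gap at least $c_\eta\min\{s'/m,\ m^{-1/2}\}\ge c_\eta\sqrt{x/m}$.
- If $x>x_0$, take $H=\lfloor e^{x/32}\rfloor\le K/2$ and $t=\frac1{16}\sqrt{x/m}$. Then (16) holds, and $s't\ge x/16\ge2\log H$. We may therefore take $g=s't/2\ge1$. Lemma D.2 gives mean gap at least $c\sqrt{x/m}$.

By (15), $\varepsilon\ge c_\eta\min\{\sqrt{(\log K)/m},\ 1,\ s/m\}$. For $\varepsilon$ in the stated range, this forces $m\ge c_\eta\min\{s/\varepsilon,\ \varepsilon^{-2}\log K\}$. ∎
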